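# The Oracle Risk of Best Arm Identification with Sampling Costs, and the Price of Not Knowing the Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Harding and Kandasamy score a best arm identification policy by a performance penalty plus a cost $c$ per sample. They ask how their simple regret lower bound should change when the gaps are unequal, and they conjecture that two losses in their upper bounds are unavoidable. We determine the best lower bound that can be stated in terms of the gaps. For every gap profile and both of their penalties, one explicit formula gives the risk of an oracle that knows the gaps but not the labels, up to universal constants and the cost of pulling each of the $K$ arms once. The formula contains the gap entropy, which therefore must be paid even when all the means are known up to a permutation. We then determine how closely a policy without this knowledge can follow the oracle. For misidentification with $c\le K^{-2}$, the optimal competitive ratio is $\Theta(\min\{K,\log(1/c)\})$. For simple regret, it is $(Kc)^{-2/5}$ up to logarithmic factors, and a fixed budget attains it.

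## 1 Introduction

In best arm identification (BAI), a learner samples from $K$ distributions and then recommends one of them. Harding and Kandasamy [10] replace the usual budget or confidence constraint with a price for each sample. Their algorithm, DBCARE, imitates an oracle that knows the gap between two arms but not which arm is better. With two arms, this oracle matches their lower bounds up to constants.

With more arms, the oracle's risk is not known. The bounds in [10] see an instance only through its smallest gap and the sum of its inverse squared gaps. A learner who pays for samples, however, will often settle for one of many nearly optimal arms, so the whole profile of gaps matters.

**Example (A ladder of ads).** A firm has $K$ ads with gaps $0,\frac1K,\dots,\frac{K-1}{K}$ in expected revenue, and each showing costs $c=K^{-3/2}$. The lower bound of [10] on simple regret plus cost evaluates to $1/(4K)$. Their upper bound has order $K^{-1/6}\log K$. We will see that the oracle risk has order $K^{-1/2}$.

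### 1.1 Model

There are $K\ge2$ arms with means $\mu_a\in[0,B]$. We rescale the rewards to be 1-sub-Gaussian, meaning $\mathbb E e^{z(X-\mu_a)}\le e^{z^2/2}$ for all real $z$. Let $\mathcal M$ be this class of models. A policy $\pi$ pulls arms sequentially, stops after $\tau$ pulls, and recommends an arm $\hat I$. We write $N_a$ for the number of pulls of arm $a$.

For the analysis, we index the arms so that their gaps satisfy $0=\Delta_1\le\dots\le\Delta_K$. The learner does not know this order. The vector $\boldsymbol\Delta$ is the *gap profile*, and $H=\sum_{i\ge2}\Delta_i^{-2}$. The risk is
$$\mathcal R(\pi,\nu)=\mathbb E[\ell_{\hat I}]+c\,\mathbb E[\tau].$$
The penalty is $\ell_i=\mathbf 1\{\Delta_i>0\}$ for misidentification (MI) and $\ell_i=\Delta_i$ for simple regret (SR). Statements without a subscript apply to both. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\log_+=\max\{\log,0\}$.

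**Prior work.** The lower bounds of [10] concern the worst instance of complexity at most $H$. DBCARE matches them up to polylogarithmic factors and an additive $(K+1)c$. For simple regret on hard instances, it loses a further additive term of order $(Kc)^{1/3}\log K$.

**This work.** Let $\mathcal M_{\boldsymbol\Delta}\subset\mathcal M$ consist of the models with profile $\boldsymbol\Delta$, under any labeling. The *oracle risk* is
$$\mathcal R^\star(\boldsymbol\Delta)=\inf_\pi\sup_{\nu\in\mathcal M_{\boldsymbol\Delta}}\mathcal R(\pi,\nu).$$
It is the largest lower bound for this profile that holds for all policies.

We measure adaptation by two competitive ratios, for which we take $B=1$.

- $\rho_{\rm MI}$ is the infimum of all $\rho\ge1$ such that one policy has $\mathcal R_{\rm MI}\le\rho\,\mathcal R^\star_{\rm MI}$ on every model with a unique best arm.
- $\rho_{\rm SR}(\lambda)$ is the infimum of all $\rho\ge1$ such that one policy has $\mathcal R_{\rm SR}\le\rho\,(\mathcal R^\star_{\rm SR}+\lambda)$ on every model.

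Some allowance $\lambda>0$ is needed because $\mathcal R^\star_{\rm SR}$ vanishes when all means are equal. The choice $\lambda=Kc$ corresponds to the additive $(K+1)c$ in [10].

### 1.2 Summary of contributions and results

**Lower bound.** We define an explicit function $\Phi(\boldsymbol\Delta)$ in (2) and prove that $\mathcal R^\star\gtrsim\Phi$ for all $K$, $c$ and $\boldsymbol\Delta$ (Theorem 1). Ties are allowed.

*Proof ideas.* The main difficulty is the entropy term. Existing proofs of such terms use correctness on instances with other gaps, where an oracle has no obligations. We use only its symmetry in the labels. Suppose it disposes of arms cheaply at many gap scales. Arms from the finer of these scales are initially indistinguishable from a good arm, so they must survive about as often. Yet each of them occasionally imitates an arm from a coarser scale and is then abandoned. Averaging over many possible imitators shows that the oracle cannot notice when this happens. Summing over the coarser scales gives more abandoned arms than are available.

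**Upper bound.** An oracular policy achieves risk $O(\Phi+Kc)$ (Theorem 2). This answers the question in [10] about unequal gaps.

**Adaptation.** We prove $\rho_{\rm MI}\asymp\min\{K,\log(1/c)\}$ for $c\le K^{-2}$ (Theorem 3). We also prove that $\rho_{\rm SR}(\lambda)$ equals $(Kc/\lambda^3)^{1/5}$ up to logarithmic factors (Theorem 4). These results refute the conjecture of [10] about the two-arm logarithmic factor and confirm their conjecture about the additive gap.

*Proof ideas.* The oracle needs high confidence only about the arm it recommends. A policy that does not know the gaps must also check that no other arm is better. For simple regret, the formula for $\Phi$ limits the number of arms at each distance from the best, and this lets a single halving procedure compete on every profile.

### 1.3 Related work

**Means known up to a permutation.** Simchowitz, Jamieson and Recht [15] prove lower bounds of order $H+\Delta_2^{-2}\log(1/\delta)$ for error probability $\delta$ by swapping pairs of arms. Katz-Samuels and Jamieson [11] treat the search for one of the top $m$ arms. Their lower bound has main term $m^{-1}\sum_{i>m}\Delta_i^{-2}$, and their algorithms use random subsets of arms. Zhao et al. [17] give instance-dependent simple regret bounds for sequential halving. These results leave logarithmic factors undetermined for general profiles. Search in an infinite population with two known types is studied in [14]. We use both swaps and random subsets.

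**Gap entropy.** Chen and Li [4] conjectured that fixed-confidence BAI has instance-wise complexity $H(\log(1/\delta)+\mathrm{Ent})$, where $\mathrm{Ent}$ is the gap entropy defined in §3. After progress in [5], this was proved by Aronow, Kallus and Lopatto [1] and by Yao, Zhao and Zhou [16]. Their lower bounds require a unique best arm and correctness on all Gaussian instances. Theorem 1 obtains the entropy term without either requirement, and for any number of acceptable arms.

We take from [1, 5, 16] the plan of counting cheap scales through windows of sample counts and then applying Gibbs' inequality. Our oracular policy's weighted screening and final confirmation also follow [1]. The new ingredient is the imitation argument of Lemma 2.

**Sequential testing.** The stopping boundary in §2.1, which depends on $cn$, is of the type introduced by Lai [13] for Bayes sequential tests.

**Paper organization.** Section 2 describes the consequences for two arms. Section 3 states the general results. The proofs are in Appendices A–D.

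## 2 Two-Arm Setting

With two arms, the oracle risk is known from [10], so only adaptation is at issue. Let $B=1$, $c\le1/4$ and $\Delta=\Delta_2$. Both statements below follow from §3.

### 2.1 Probability of misidentification in the two-arm setting

For $n=1,2,4,\dots$, bring every arm up to $n$ pulls. Stop as soon as one empirical mean exceeds every other by at least
$$e_n=2\sqrt{n^{-1}\log_+(1/(cn))},\tag{1}$$
and recommend that arm.

**Corollary 1 (of the proof of Theorem 3).** *For every $\Delta>0$, this policy has*
$$\mathcal R_{\rm MI}\lesssim\min\Big\{1,\ \frac c{\Delta^2}\Big(1+\log_+\frac{\Delta^2}c\Big)\Big\}.$$

This is the order of the lower bound in [10], where it is conjectured that the logarithmic loss of DBCARE can at best be reduced to an iterated logarithm. In fact it can be removed. The error allowed at stage $n$ is about $cn$, so the errors form a geometric series that is dominated by the sampling cost.

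### 2.2 Simple regret in the two-arm setting

**Corollary 2 (of Theorem 4).** *With two arms,*
$$(c\log(1/c))^{-2/5}\lesssim\rho_{\rm SR}(2c)\lesssim c^{-2/5}\log^2(1/c).$$

Thus the price of an unknown gap is constant for one penalty and polynomial for the other.

## 3 K-arm Setting

Say that arm $i$ has *scale* $r\in\mathbb Z$ if $2^{-r-1}<\Delta_i\le2^{-r}$. For a set $I$ of suboptimal arms, let $H_r(I)$ be the sum of $\Delta_i^{-2}$ over its arms of scale $r$, and let $H(I)=\sum_rH_r(I)$. Define
$$W(I)=\sum_{r:H_r(I)>0}H_r(I)\log\frac{eH(I)}{H_r(I)},\qquad W(\emptyset)=0.$$
If the best arm is unique, then $W(\{2,\dots,K\})=H(1+\mathrm{Ent})$, where $\mathrm{Ent}$ is the entropy of the weights $H_r/H$.

For $m\in[K]$ and real $n\ge0$, put $I_{m,n}=\{i>m:n\Delta_i^2\ge1\}$ and
$$\mathrm{Pen}(m,n)=\ell_m+\frac1m\sum_{i>m}\ell_ie^{-n\Delta_i^2},\qquad \mathrm{Pulls}(m,n)=n+\frac{W(I_{m,n})}m.$$
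Here $m$ is the number of arms the learner is willing to accept, and $W/m$ is the effort needed to find one of them. The parameter $n$ is the effort spent confirming the choice. Our formula is
$$\Phi(\boldsymbol\Delta)=\inf_{m\in[K],\,n\ge0}\big\{\mathrm{Pen}(m,n)+c\,\mathrm{Pulls}(m,n)\big\}.\tag{2}$$
The objective is continuous at $n=0$, so the infimum may be restricted to $n>0$.

### 3.1 The oracle risk

**Lower bound.** The bound controls the penalty and the number of pulls separately.

**Theorem 1.** *Run any policy on a uniformly random relabeling of a unit-variance Gaussian model with profile $\boldsymbol\Delta$. If $\mathbb E\tau<\infty$, there are $m\in[K]$ and $n\ge0$ such that*
$$\mathbb E\,\ell_{\hat I}\ge\tfrac1{15}\mathrm{Pen}(m,n)\qquad\text{and}\qquad\mathbb E\,\tau\gtrsim\mathrm{Pulls}(m,n).$$

**An oracular policy.** The following policy uses the gaps. It does not need the labels, the largest mean, or the shapes of the distributions.

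> **Algorithm 1.** The inputs are $\boldsymbol\Delta$, $m$ and $n>0$. Set $\varepsilon=\max\{\Delta_m,n^{-1/2}\}$, $g=|\{i:\Delta_i\le\varepsilon\}|$, $N=\lceil16n\rceil$ and $I=I_{m,n}$. For each scale $r$ occupied by $I$, set $\gamma_r=2^{-r-1}$ and $b_r=(2/\gamma_r)\log(2H(I)/H_r(I))$. Repeat the following trial until an arm is accepted, using fresh samples in every step.
>
> 1. *Locate.* Pull every arm $\lceil N/K\rceil$ times. Let $\theta$ be the average of all these rewards plus $K^{-1}\sum_i\Delta_i$.
> 2. *Subsample.* Put each arm in a set $S$ independently with probability $1/g$.
> 3. *Screen.* Pull each arm of $S$ up to $\lceil\varepsilon^{-2}\rceil$ times. Discard it as soon as its rewards satisfy $\sum_{k\le t}(\theta-Y_k)\ge\gamma_rt/2+b_r$ for an occupied scale with $\gamma_r\ge8\varepsilon$.
> 4. *Select.* If no arm remains, end the trial. Otherwise run median elimination (Fact 3) on the remaining arms with accuracy $\varepsilon$.
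> 5. *Confirm.* Pull the selected arm $N$ times. Accept it if its average is at least $\theta-4\varepsilon$.

**Theorem 2.** *On every model in $\mathcal M_{\boldsymbol\Delta}$, Algorithm 1 has $\mathbb E\ell_{\hat I}\lesssim\mathrm{Pen}(m,n)$ and $\mathbb E\tau\lesssim\mathrm{Pulls}(m,n)+K$. Together with Theorem 1, this gives*
$$\Phi(\boldsymbol\Delta)\ \lesssim\ \mathcal R^\star(\boldsymbol\Delta)\ \lesssim\ \Phi(\boldsymbol\Delta)+Kc$$
*for both penalties and all $K$, $c$ and $\boldsymbol\Delta$.*

### 3.2 Probability of misidentification in the K-arm setting

**Corollary 3.** *If $\Delta_2>0$, then*
$$\Phi_{\rm MI}\asymp\Psi:=\min\Big\{1,\ cH(1+\mathrm{Ent})+\frac c{\Delta_2^2}\log_+\frac{\Delta_2^2}c\Big\}.$$

Knowing the gaps therefore does not remove the entropy. The same holds at fixed confidence. If the error in Theorem 1 is at most $\delta\le0.01$ and $\Delta_2>0$, then $m=1$ and $n\Delta_2^2\ge\log(1/(15\delta))\ge1$. Hence
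$$\mathbb E\tau\gtrsim H(1+\mathrm{Ent})+\Delta_2^{-2}\log(1/\delta),$$
even for a policy that only has to work on the permutations of one known instance.

The oracle's advantage lies in the logarithm, which multiplies only $\Delta_2^{-2}$. The next theorem measures this advantage.

**Theorem 3.** *If $B=1$ and $c\le K^{-2}$, then $\rho_{\rm MI}\asymp\min\{K,\log(1/c)\}$.*

So a factor $\log(1/c)$ over the oracle is unavoidable exactly when there are at least of order $\log(1/c)$ arms.

### 3.3 Simple regret in the K-arm setting

We first evaluate the formula on two families.

**Corollary 4.** *(a) If $g\le K/2$ arms are optimal and all others have gap $\Delta$, then*
$$\Phi_{\rm SR}\asymp\min\Big\{\Delta,\ \frac c{\Delta^2}\Big(\frac Kg+\log_+\frac{\Delta^3}c\Big)\Big\}.$$
*(b) If $\Delta_i=(i-1)/K$, $c=K^{-3/2}$ and $K\ge16$, then $\mathcal R^\star_{\rm SR}\asymp K^{-1/2}$.*

**A policy for simple regret.** The following fixed-budget policy does not use the gaps. It resolves close comparisons by a single random order that is kept throughout.

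> **Algorithm 2.** The input is $T\ge K$. Put the arms in a uniformly random order. Let $R=\lceil\log_2K\rceil$, $K_k=2^{R-k}$ and $w_k=\sqrt{K_k/T}$. For $k=0,\dots,R-1$:
>
> 1. Take $\lceil2w_k^{-2}\log(8K/c)\rceil$ fresh samples from each surviving arm.
> 2. Discard the arms whose average is more than $3w_k$ below the largest average.
> 3. Keep the first $K_{k+1}$ remaining arms in the random order, or all of them if there are fewer.
>
> Recommend the last survivor.

**Theorem 4.** *Let $B=1$, $Kc\le\lambda\le(Kc)^{1/3}$ and $x=Kc/\lambda^3$. Then*
$$x^{1/5}\Big(1+\frac{\log x}K\Big)^{-2/5}\ \lesssim\ \rho_{\rm SR}(\lambda)\ \lesssim\ x^{1/5}\log^2(1/c).$$
*Algorithm 2 with $T=x^{1/5}\lambda/c$ attains the upper bound.*

At $\lambda=Kc$, the ratio is $(Kc)^{-2/5}$ up to logarithms. A polylogarithmic ratio requires $\lambda$ to be $(Kc)^{1/3}$ up to polylogarithmic factors, which is the additive loss of DBCARE. This holds whether or not the policy is assumed to be minimax optimal.

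## 4 Conclusion

Formula (2) describes the smallest risk achievable with knowledge of the gaps, up to constants and an additive $Kc$. Theorems 3 and 4 show how much of this performance is lost without that knowledge.

**Future directions.** Theorem 4 leaves logarithmic factors open, and Theorem 3 does not cover $K^{-2}<c<K^{-1}$. Our universal constants are large, and we have not tried to optimize them.

## A Results from Prior Works

**Fact 1 (Change of measure; see [2, 3, 12]).** Suppose the rewards are unit-variance Gaussian under $\mathbb P$, and $\mathbb Q$ shifts the conditional mean of the $t$-th reward by a predictable amount $d_t$. For a run observed up to a stopping time,
$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_t\Big(d_t\xi_t-\frac{d_t^2}2\Big),\qquad \mathrm{KL}(\mathbb P\|\mathbb Q)=\frac12\mathbb E_{\mathbb P}\sum_td_t^2.$$
Here $\xi_t$ is the reward centered under $\mathbb P$, and the sums cover the observed rewards. For any event $E$,
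$$|\mathbb P(E)-\mathbb Q(E)|\le\sqrt{\mathrm{KL}/2},\qquad\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12e^{-\mathrm{KL}}.$$
For any $f$ with values in $[0,1]$,
$$\Big|\sqrt{\mathbb E_{\mathbb P}f}-\sqrt{\mathbb E_{\mathbb Q}f}\Big|\le\sqrt{\mathrm{KL}}.\tag{3}$$
Inequality (3) follows from the triangle inequality in $L^2$ and $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\le\mathrm{KL}$.

**Fact 2 (Line crossing).** Let $S_t$ be a sum of $t$ independent centered 1-sub-Gaussian variables, and let $a,b>0$. Then $\mathbb P(\exists t:S_t\ge at+b)\le e^{-2ab}$. This is Ville's inequality [9] applied to $e^{2aS_t-2a^2t}$.

**Fact 3 (Median elimination [7, 8]).** Given a set $S$ of 1-sub-Gaussian arms and $\varepsilon>0$, median elimination uses $O(|S|(1+\varepsilon^{-2}))$ pulls. With probability at least $1/2$, it returns an arm within $\varepsilon$ of the best in $S$. The original proof uses bounded rewards only through Hoeffding's inequality.

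**Fact 4 ([1, Theorem 1.2]).** For $0<\delta<0.1$, there is an algorithm that is given only $K$ and $\delta$ and has the following property. On every 1-sub-Gaussian model with means in $[0,1]$ and a unique best arm, it errs with probability at most $\delta$, and
$$\mathbb E\tau\lesssim H(\log(1/\delta)+\mathrm{Ent})+\Delta_2^{-2}\log\log(e^e/\Delta_2).$$

**Fact 5 (Gibbs' inequality [6]).** If $q_r>0$ and $\sum_rq_r\le1$, then $W(I)\le\sum_rH_r(I)\log(e/q_r)$.

## B Proof of Lower Bounds

Call a policy *symmetric* if relabeling the model relabels the law of its selections, rewards and recommendation. Any policy becomes symmetric if it first permutes the labels uniformly at random. Its performance on a fixed model is then the original performance averaged over labelings.

Through the proof of Theorem 1, the policy is symmetric and has $\mathbb E\tau<\infty$, and $\mathbb P$ refers to the Gaussian model with sorted gaps. For real $t>0$ and suboptimal arms $i$, define
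$$u_a(t)=\frac{\mathbb E[N_a\wedge t]}t,\qquad s_i=\frac1{2\Delta_i^2}.$$
Each $u_a$ is nonincreasing. The first lemma says that two arms are treated alike until they can be distinguished. The comparison is multiplicative because we will apply it to quantities of order $1/m$.

**Lemma 1 (Comparison of pulls).** *If $t(\Delta_i-\Delta_j)^2\le1/2$, then $u_j(t)\le10u_i(t)$.*

*Proof.* Assume $i\ne j$. Stop observing when the policy terminates, or when it selects $i$ or $j$ for the $\lceil t\rceil$-th time, before that reward is revealed. Let $N_i',N_j'$ be the selection counts at this moment. Put $f_a=(N_a'\wedge t)/t$, $\alpha=\mathbb Ef_i$ and $\beta=\mathbb Ef_j$.

Let $\mathbb Q$ swap the two means. At most $tf_a$ rewards of each arm $a\in\{i,j\}$ have been observed, so $\mathrm{KL}(\mathbb P\|\mathbb Q)\le(\alpha+\beta)/4$. By symmetry, $\mathbb E_{\mathbb Q}f_j=\alpha$. Thus (3) gives
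$$\sqrt\beta-\sqrt\alpha\le\tfrac12(\sqrt\alpha+\sqrt\beta),$$
and so $\beta\le9\alpha$. Finally, $(N_j\wedge t)/t\le f_i+f_j$ on every run. Hence $u_j(t)\le10\alpha\le10u_i(t)$. ∎

**Lemma 2 (Few scales are cheap).** *Let $p>0$, let $I$ be a set of suboptimal arms, and let $o\notin I$ be an arm. Suppose that $\Delta_o\le\Delta_i$ and $u_o(s_i)\ge p$ for all $i\in I$. Then, for every $A\ge1$, the arms $i\in I$ with $\mathbb EN_i\le Aps_i$ occupy at most $e^{4480A}$ scales.*

*Proof.* Set $D=640A$ and $L=\lceil e^{6D}\rceil$. Since $2L\le e^{7D}=e^{4480A}$, it suffices to rule out $2L$ such arms with distinct scales.

Suppose they exist. Let $J$ contain the $L$ of them with the smallest gaps, and let $I'$ contain the other $L$. Let $i_0\in I'$ have the largest gap, and write $s_0=s_{i_0}$. For $j\in J$, $i\in I'$ and $t\ge s_0$, Lemma 1 gives
$$u_j(s_i)\ge u_j(s_j)\ge\frac{u_o(s_j)}{10}\ge\frac p{10},\qquad u_j(t)\le u_j(s_0)\le10u_{i_0}(s_0)\le10Ap.\tag{4}$$

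In Steps 1–4, fix $i\in I'$ and write $\Delta=\Delta_i$, $s=s_i$ and $t=Ds$.

*Step 1: arm $i$ is rarely exposed.* For an arm $a$ with rewards $Y_{a,1},Y_{a,2},\dots$, let
$$Z_{a,k}=\Delta\sum_{l\le k}(\mu_i-Y_{a,l}).$$
Say that $a$ becomes *exposed* at the first of the following two moments:

- it is selected for the $(\lfloor t\rfloor+1)$-th time, before that reward is drawn;
- an observed reward makes $Z_{a,k}>D$.

Let $X_a$ be the event that $a$ is exposed during the run. Along the run, the current value of $Z_{i,\cdot}$ is a martingale with total variance $\Delta^2\mathbb EN_i$. Markov's and Doob's inequalities give
$$\mathbb P(X_i)\le\frac{\mathbb EN_i}t+\frac{\Delta^2\mathbb EN_i}{D^2}\le\frac{2Ap}D.\tag{5}$$

*Step 2: let arm $j$ imitate arm $i$.* For $j\in J$, define $\mathbb Q_j$ by giving arm $j$ the mean $\mu_i$ until it is exposed, and its own mean afterwards. Up to the first exposure of $i$ or $j$, the run has the same law as in the model where both arms have mean $\mu_i$. The exposure rule is the same for both arms. By symmetry, they are equally likely to be exposed first, so
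$$\mathbb Q_j(X_j)\le2\mathbb Q_j(X_i).\tag{6}$$

Let $d=\mu_j-\mu_i\in[0,\Delta]$. If $j$ has produced $k$ rewards and is not exposed, the log-likelihood ratio of $\mathbb Q_j$ to $\mathbb P$ is
$$\frac d\Delta Z_{j,k}+\frac{kd^2}2\le D+\frac D4\le2D.\tag{7}$$

*Step 3: a random imitator is rarely exposed.* The likelihood ratio is a $\mathbb P$-martingale along the run. Call its final value $\Lambda_j$. It changes only when the unexposed arm $j$ produces a reward. This requires $t\ge1$, and hence $\Delta^2\le D/2$. By (7), each such increment has conditional variance at most
$$e^{4D}(e^{d^2}-1)\le e^{5D}\Delta^2.$$
By (4), the expected number of these increments is at most $10Apt$. Therefore $\mathbb E\Lambda_j=1$ and $\operatorname{Var}\Lambda_j\le5ADe^{5D}p$.

Only one arm is pulled at a time, so the martingales for different $j$ are orthogonal. The average $\bar\Lambda=L^{-1}\sum_{j\in J}\Lambda_j$ thus satisfies
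$$\operatorname{Var}\bar\Lambda\le5ADe^{-D}p\le2Ap/D.$$
By Cauchy–Schwarz and (5),
$$\frac1L\sum_{j\in J}\mathbb Q_j(X_i)=\mathbb E[\bar\Lambda\mathbf 1_{X_i}]\le\mathbb P(X_i)+\sqrt{\mathbb P(X_i)\operatorname{Var}\bar\Lambda}\le\frac{4Ap}D.$$
Combining this with (6) gives
$$\frac1L\sum_{j\in J}\mathbb Q_j(X_j)\le\frac{8Ap}D=\frac p{80}.\tag{8}$$

*Step 4: imitators are sampled and then abandoned.* Let $f_j=(N_j\wedge s)/s$. It is determined by the run stopped at termination or just before the $\lceil s\rceil$-th reward of $j$. For that stopped run,
$$\mathrm{KL}(\mathbb P\|\mathbb Q_j)\le\tfrac12\Delta^2\,\mathbb E[N_j\wedge s]=\tfrac14u_j(s).$$
By (3) and (4), $\mathbb E_{\mathbb Q_j}f_j\ge u_j(s)/4\ge p/40$. Subtracting (8), we get
$$\frac1L\sum_{j\in J}\mathbb E_{\mathbb Q_j}[f_j\mathbf 1_{X_j^c}]\ge\frac p{80}.$$
On $X_j^c$ we have $N_j\le t$ and $\Lambda_j\le e^{2D}$. Changing measure back to $\mathbb P$ yields
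$$\frac1L\sum_{j\in J}\mathbb E\Big[\frac{N_j\wedge s_i}{s_i}\mathbf 1\{N_j\le Ds_i\}\Big]\ge\frac{e^{-2D}p}{80}.\tag{9}$$

*Step 5: sum over scales.* The arms of $I'$ have distinct scales, so any interval $[z,4z)$ contains at most two of the numbers $s_i$, $i\in I'$. In particular, $\sum_{i\in I':s_i\ge z}1/s_i\le3/z$. We claim that for every $N\ge0$,
$$\sum_{i\in I'}\frac{N\wedge s_i}{s_i}\mathbf 1\{N\le Ds_i\}\le D\,\frac{N\wedge s_0}{s_0}.\tag{10}$$
If $N\le s_0$, the left side is at most $3N/s_0$. If $N>s_0$, the terms with $s_i\ge N$ sum to at most 3, and at most $2\lceil\log_4D\rceil$ other terms are nonzero. Since $3+2\lceil\log_4D\rceil\le D$, the claim follows.

Sum (9) over $i\in I'$ and apply (10) and (4). This gives $Le^{-2D}p/80\le10ADp$. Hence $L\le800ADe^{2D}<e^{6D}$, a contradiction. ∎

**Lemma 3 (Cost of the search).** *Under the hypotheses of Lemma 2, $\sum_{i\in I}\mathbb EN_i\gtrsim p\,W(I)$.*

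*Proof.* For each occupied scale $r$, let $a_r$ be the minimum of $\mathbb EN_i/(ps_i)$ over the arms of $I$ with that scale. Lemma 1 gives $\mathbb EN_i/s_i\ge u_i(s_i)\ge p/10$, so $a_r\ge1/10$.

Sort the scales by increasing $a_r$. If $r$ has rank $k$, Lemma 2 gives $\log k\le4480\max\{1,a_r\}$. Therefore $a_r\gtrsim\log(e/q_r)$, where $q_r=1/(2k^2)$. Since $\sum_rq_r\le1$, Fact 5 gives
$$\sum_{i\in I}\mathbb EN_i\ge\frac p2\sum_ra_rH_r(I)\gtrsim p\,W(I).\qquad∎$$

**Proof of Theorem 1.** Write $T=\mathbb E\tau$.

First suppose $T<1/4$. With probability at least $3/4$ the policy takes no sample, and by symmetry it then guesses uniformly. Its penalty is at least $\frac3{4K}\sum_i\ell_i$. Take $m=\lceil K/2\rceil$ and $n=0$. Then $\mathrm{Pulls}(m,0)=0$ and $\mathrm{Pen}(m,0)\le\frac4K\sum_i\ell_i$, which proves this case.

Now suppose $T\ge1/4$, and set $n=4T$. Let $V_a$ be the sum of the centered rewards observed from arm $a$. Wald's second identity gives $\mathbb E\sum_aV_a^2=T$. The event
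$$E=\Big\{\tau\le4T,\ \sum_aV_a^2\le4T\Big\}$$
therefore has probability at least $1/2$.

Let $m$ be the smallest index with $\mathbb P(\hat I\le m,E)\ge1/4$. Then $\mathbb P(\hat I\ge m)\ge1/4$, so $\mathbb E\ell_{\hat I}\ge\ell_m/4$. Also, some arm $o\le m$ has $\mathbb P(\hat I=o,E)\ge p:=1/(4m)$.

*The penalty.* Fix $i>m$. Let $\mathbb Q$ swap the means of $i$ and $o$, and put $d=\mu_o-\mu_i\in[0,\Delta_i]$. On $E$,
$$\log\frac{d\mathbb Q}{d\mathbb P}=d(V_i-V_o)-\frac{d^2}2(N_i+N_o)\ge-d\sqrt{8T}-2Td^2\ge-1-n\Delta_i^2.$$
By symmetry,
$$\mathbb P(\hat I=i)=\mathbb Q(\hat I=o)\ge\frac{e^{-1-n\Delta_i^2}}{4m}.$$
It follows that $\mathrm{Pen}(m,n)\le(4+4e)\,\mathbb E\ell_{\hat I}\le15\,\mathbb E\ell_{\hat I}$.

*The pulls.* Extend the policy by pulling $\hat I$ another $\lceil n\rceil\le8T$ times before stopping. The extended policy is symmetric and has expected length at most $9T$. Every $i\in I_{m,n}$ has $s_i\le n/2$, so the extended policy satisfies $u_o(s_i)\ge p$. Lemma 3 gives $T\gtrsim W(I_{m,n})/m$. Since $n=4T$, we conclude that $T\gtrsim\mathrm{Pulls}(m,n)$. ∎

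The next two proofs use Theorem 2 and Corollaries 3 and 4, which are proved in Appendix C.

**Proof of the lower bound in Theorem 3.** Write $L=\log(1/c)$. Since $\rho_{\rm MI}\ge1$, we may assume that $c$ is below a small universal constant. Consider a policy with ratio $\rho$. We may also assume $\rho\le L$.

Let $\nu$ be Gaussian with means $(\frac12,0,\dots,0)$. For $a\ge2$, obtain $\nu^a$ by raising the mean of arm $a$ to 1. By Theorem 2 and Corollary 3, each of these models has oracle risk at most $Cc(K+L)$, for a universal $C$. Since $K\le c^{-1/2}$, the policy's error probability on each is at most $CcL(K+L)\le c^{1/3}/4$. Fact 1 gives
$$\tfrac12c^{1/3}\ge\mathbb P_\nu(\hat I\ne1)+\mathbb P_{\nu^a}(\hat I=1)\ge\tfrac12\exp(-\mathbb E_\nu N_a/2).$$
Thus $\mathbb E_\nu N_a\ge2L/3$ for all $a\ge2$. Comparing the sampling cost on $\nu$ with the oracle risk gives
$$\rho\gtrsim\frac{(K-1)L}{K+L}\gtrsim\min\{K,L\}.\qquad∎$$

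**Proof of the lower bound in Theorem 4.** Consider a policy with ratio $\rho\ge1$. When all arms are $\mathcal N(0,1)$, the oracle risk is zero. On that model, therefore, $\mathbb E\tau\le T:=\rho\lambda/c$, and $T\ge K$.

The average over $a$ of $\mathbb P(\hat I=a)+K\,\mathbb EN_a/(4T)$ is at most $3/4$. So some arm $a$ has $\mathbb P(\hat I=a)\le3/4$ and $\mathbb EN_a\le3T/K$. Raise its mean to $\Delta=\frac1{10}\sqrt{K/T}$. The divergence is at most $3/200$, so by Fact 1 this arm is now recommended with probability at most $7/8$. On the new model,
$$\mathcal R_{\rm SR}\ge\frac\Delta8=\frac1{80}\sqrt{K/T}.\tag{11}$$

We have $cK/\Delta^2=100\rho\lambda$ and $\Delta^3/c\le K\sqrt x$. Put $\kappa=1+(\log x)/K$. Theorem 2 and Corollary 4(a) with $g=1$ give $\mathcal R^\star_{\rm SR}+\lambda\lesssim\rho\lambda\kappa$. Hence $\sqrt{Kc/(\rho\lambda)}\lesssim\rho^2\lambda\kappa$, which rearranges to $x\lesssim\rho^5\kappa^2$. ∎

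Inequality (11) holds for any $T\ge K$ that bounds $\mathbb E\tau$ on the all-equal model. For small $Kc$, a policy with worst-case risk $O((Kc)^{1/3})$ must therefore have risk $\Omega((Kc)^{1/3})$ on that model. This is the additive gap conjecture in the form stated in [10].

## C Oracular Policy Proofs

Given $m$ and $n>0$, let $\varepsilon$, $g$ and $I$ be as in Algorithm 1. Call an arm *near* if $\Delta_i\le\varepsilon$, and *far* otherwise. There are $g\ge m$ near arms, and every far arm belongs to $I$. A near arm either has $\Delta_i\le\Delta_m$, or has $i>m$ and $n\Delta_i^2\le1$. Consequently,
$$\frac1g\sum_{i\text{ near}}\ell_i\le e\,\mathrm{Pen}(m,n),\qquad\frac1g\sum_{i\text{ far}}\Delta_i^{-2}\le\mathrm{Pulls}(m,n).\tag{12}$$

**Proof of Theorem 2.** We analyze one trial. The variable $\theta-\mu_1$ is centered and sub-Gaussian with variance proxy $1/N$, and $N\varepsilon^2\ge16$.

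*Acceptance.* Each of the following events has probability at least $1/2$, given the previous ones.

1. We have $|\theta-\mu_1|\le\varepsilon$.
2. The set $S$ contains a near arm.
3. The near arm of $S$ with the smallest index survives screening. Indeed, its increments have mean at most $2\varepsilon\le\gamma_r/4$ for each boundary in use. By Fact 2, it crosses boundary $r$ with probability at most $e^{-\gamma_rb_r/2}=H_r(I)/(2H(I))$.
4. Median elimination returns an arm with gap at most $2\varepsilon$.
5. That arm's confirmation average is at least $\mu_1-3\varepsilon\ge\theta-4\varepsilon$.

So a trial accepts with probability at least $1/32$. The trials are independent and identically distributed. It therefore suffices to bound the expected penalty and length of one trial, counting the penalty as zero if no arm is accepted.

*Penalty.* Arms with $\Delta_i\le8\Delta_m$ have $\ell_i\le8\ell_m$ for both penalties, so together they contribute at most $8\ell_m$.

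Any other arm has $i>m$. Draw its confirmation sample in advance, with average $\bar Y_i$. It is accepted only if $i\in S$ and $\theta-\bar Y_i\le4\varepsilon$, and these two events are independent.

- If $\Delta_i>8\varepsilon$, the second event has probability at most $e^{-N\Delta_i^2/16}\le e^{-n\Delta_i^2}$, because $\theta-\bar Y_i$ has mean $\Delta_i$ and variance proxy $2/N$.
- If $8\Delta_m<\Delta_i\le8\varepsilon$, then $n\Delta_i^2\le64$, and the trivial bound 1 is at most $e^{64}e^{-n\Delta_i^2}$.

In both cases arm $i$ is accepted with probability $O(e^{-n\Delta_i^2}/m)$. The expected penalty is thus $O(\mathrm{Pen}(m,n))$.

*Length.* Steps 1 and 5 use $O(n+K)$ pulls. Every arm entering step 4 has received $\lceil\varepsilon^{-2}\rceil$ pulls in step 3, so step 4 costs at most a constant times step 3.

Let $\tau_i$ be the screening length of arm $i$, given that it is in $S$. We always have $\tau_i\le1+\varepsilon^{-2}\le1+n$. The near arms therefore contribute at most $1+n$ in expectation.

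Let $i$ be a far arm of scale $r$. If $\gamma_r<8\varepsilon$, then $\Delta_i<16\varepsilon$ and $\tau_i\le1+256\Delta_i^{-2}$. Suppose instead that $\gamma_r\ge8\varepsilon$. The event $\theta<\mu_1-\gamma_r/4$ contributes at most
$$(1+n)e^{-n\gamma_r^2/2}\lesssim1+\gamma_r^{-2}$$
to $\mathbb E\tau_i$. Outside this event, the increments have conditional mean at least $3\gamma_r/4$. Then $\mathbb P(\tau_i>t\mid\theta)\le e^{-\gamma_r^2t/128}$ for all integers $t\ge8b_r/\gamma_r$. In every case,
$$\mathbb E\tau_i\lesssim1+\Delta_i^{-2}\log\frac{eH(I)}{H_r(I)}.$$
Multiplying by $1/g\le1/m$ and summing over the far arms gives $O(K+W(I)/m)$. This proves the bounds for Algorithm 1.

Optimizing over $(m,n)$ gives $\mathcal R^\star\lesssim\Phi+Kc$. The class $\mathcal M_{\boldsymbol\Delta}$ contains all relabelings of a Gaussian model, so Theorem 1 gives $\mathcal R^\star\gtrsim\Phi$. ∎

For the corollaries we use the elementary bound
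$$\inf_{n\ge0}\{cn+\ell e^{-n\Delta^2}\}\ge\frac c{\Delta^2}\log_+\frac{\ell\Delta^2}c.\tag{13}$$

**Proof of Corollary 3.** If $m\ge2$ or $n\Delta_2^2<1$, then $\mathrm{Pen}(m,n)\ge1/e$. Otherwise $m=1$ and $I_{m,n}=\{2,\dots,K\}$, and (13) gives the lower bound.

For the upper bound, $(m,n)=(K,0)$ gives $\Phi\le1$. The choice $m=1$, $n=H+\Delta_2^{-2}\log_+(\Delta_2^2/c)$ gives the other term, because
$$\mathrm{Pen}(1,n)\le\frac c{\Delta_2^2}\sum_{i\ge2}e^{-H\Delta_i^2}\le\frac c{\Delta_2^2}\sum_{i\ge2}\frac1{H\Delta_i^2}\le cH.\qquad∎$$

**Proof of Corollary 4.** (a) If $m>g$ or $n\Delta^2<1$, then $\mathrm{Pen}\ge\Delta/e$. Otherwise $\mathrm{Pen}\ge\Delta e^{-n\Delta^2}$ and $\mathrm{Pulls}\ge n+K/(2g\Delta^2)$, and (13) gives the lower bound. For the upper bound, use $(m,n)=(K,0)$, or use $m=g$ and $n=\Delta^{-2}(K/g+\log_+(\Delta^3/c))$. The latter choice has $\mathrm{Pen}\le c/\Delta^2$ and $\mathrm{Pulls}\le2n$.

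(b) Put $y=K^{-1/2}=Kc$. If $n\ge K$ or $\Delta_m\ge y/2$, the objective in (2) is at least $y/2$. Otherwise $m\lesssim\sqrt K$, and each of the $\Omega(\sqrt K)$ arms with gap in $[y/2,y]$ contributes at least $y/(2em)$ to $\mathrm{Pen}$. Hence $\Phi\gtrsim y$.

Conversely, take $m=\lceil\sqrt K\rceil+1$ and $n=K$. Then $\sum_i\Delta_ie^{-K\Delta_i^2}\lesssim1$, so $\mathrm{Pen}\lesssim y$. The scales occupied by $I_{m,n}$ satisfy $2^r\le1/y$ and $H_r\lesssim K2^r$. Fact 5 with geometric weights gives $W\lesssim K/y$, so $\mathrm{Pulls}\lesssim K$. Theorem 2 completes the proof. ∎

## D Upper Bounds for Unknown Gaps

**Proof of the upper bound in Theorem 3, and of Corollary 1.** Since $B=1$, we have $H\ge K-1$. Together with $Kc\le1$, this gives $Kc\lesssim\Psi$, and hence $\mathcal R^\star_{\rm MI}\asymp\Psi$. We give one policy for each term of the minimum.

*Ratio $O(K)$.* Run the policy (1) on all $K$ arms. It stops at some stage $n<2/c$, so its risk is at most $1+2K$.

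The probability that it recommends arm $i\ge2$ at stage $n$ is at most
$$e^{-n(e_n+\Delta_i)^2/4}\le cn\,e^{-n\Delta_i^2/4}.$$
Summing over $i$ and over powers of two $n$ bounds the error by $O(cH)$.

Let $n_0=H+16\Delta_2^{-2}\log_+(\Delta_2^2/c)$. For $n\ge n_0$ we have $e_n\le\Delta_2/2$. The probability of continuing past such a stage is at most
$$\sum_{i\ge2}e^{-n\Delta_i^2/16}\le\sum_{i\ge2}\Big(\frac{16}{n\Delta_i^2}\Big)^2\le\frac{256H^2}{n^2}.$$
Summing over the stages gives $\mathbb E\tau\lesssim Kn_0$. The risk is therefore $O(K\min\{1,cn_0\})=O(K\Psi)$. For $K=2$, this is Corollary 1.

*Ratio $O(\log(1/c))$.* Run the algorithm of Fact 4 with $\delta=c/10$, and guess if it asks for more than $1/c$ pulls. Let $\tau'$ be its untruncated length. By Markov's inequality, the risk is at most $\min\{2,\delta+2c\,\mathbb E\tau'\}$.

If $\Delta_2^2<c$, then $\Psi=1$ and we are done. Otherwise $\log\log(e^e/\Delta_2)\lesssim\log(1/c)$, so $\mathbb E\tau'\lesssim H(1+\mathrm{Ent})\log(1/c)$. The risk is then $O(\Psi\log(1/c))$. ∎

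**Proof of the upper bound in Theorem 4.** The hypotheses imply $K\le1/c$ and $T\ge K$. Since $\sum_kK_k\le4K$, Algorithm 2 makes at most $4K+2RT\log(8K/c)$ pulls. Its sampling cost is thus $O(x^{1/5}\lambda\log^2(1/c))$.

By a union bound, with probability at least $1-c$ every average computed in each round $k$ is within $w_k$ of its mean. The complementary event contributes at most $c$ to the regret. On the good event, every arm that passes step 2 of round $k$ is within $5w_k$ of the best arm present in that round.

Fix $m$ and $n>0$, and define near and far arms as in Appendix C. Let $j$ be the first near arm in the random order. By (12), $\mathbb E\Delta_j\le e\,\mathrm{Pen}(m,n)$.

Let $B_k$ be the event that at least $K_{k+1}$ far arms with gap at most $6w_k$ precede $j$. Each far arm precedes $j$ with probability $1/(g+1)$. Markov's inequality and (12) give
$$\mathbb P(B_k)\le\frac{36w_k^2}{gK_{k+1}}\sum_{i\text{ far}}\Delta_i^{-2}\le\frac{72\,\mathrm{Pulls}(m,n)}T.$$

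Now work on the good event. If $j$ is never removed, the regret is $\Delta_j$. If it is removed in round $k$, the regret is at most
$$\Delta_j+5\sum_{l\ge k}w_l\le\Delta_j+18w_k.$$
When $w_k\le\Delta_j$, this is at most $19\Delta_j$. When $w_k>\Delta_j$, arm $j$ passes step 2, so it must have been removed in step 3. In that case $K_{k+1}$ arms with gap at most $\Delta_j+5w_k\le6w_k$ precede it, and $B_k$ occurs.

Taking expectations and using $\sum_kw_k\lesssim\sqrt{K/T}$, we obtain
$$\mathbb E\Delta_{\hat I}\le c+19\,\mathbb E\Delta_j+18\sum_kw_k\mathbb P(B_k)\lesssim c+\mathrm{Pen}(m,n)+\frac{\sqrt K}{cT^{3/2}}\cdot c\,\mathrm{Pulls}(m,n).$$
For $T=x^{1/5}\lambda/c$, the coefficient $\sqrt K/(cT^{3/2})$ equals $x^{1/5}\ge1$. The policy does not depend on $(m,n)$, so we may take the infimum. Adding the sampling cost gives
$$\mathcal R_{\rm SR}\lesssim x^{1/5}\big(\Phi_{\rm SR}+\lambda\log^2(1/c)\big).$$
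Theorem 1 gives $\Phi_{\rm SR}\lesssim\mathcal R^\star_{\rm SR}$, which completes the proof. ∎
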